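# An Optimal Ratio for Dynamic Non-monotone Submodular Maximization with Update Time Nearly Linear in $k$

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider maximizing a non-negative, non-monotone submodular function under a cardinality constraint $k$ while elements are inserted and deleted. Banihashem, Goudarzi, Hajiaghayi, Jabbarzade and Monemizadeh (ICML'26) obtained ratio $0.262$ with $\tilde O(k^2)$ queries per update, and ratio $0.277$ with $\mathrm{poly}(k)$ queries. Recent offline algorithms raise their guarantee to about $0.317$.

We maintain a $(4/9-\epsilon)$-approximation with $k\cdot\mathrm{poly}(\epsilon^{-1}\log n)$ expected queries in every update, where $n$ bounds the number of active elements. A second version uses $O_\epsilon(k\log^2k)$ expected queries, independently of $n$. The constant $4/9$ is optimal: no larger constant can be maintained with $2^{o(k)}n^{o(1)}$ queries per update, even amortized.

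## 1. Introduction

Submodular functions describe selection problems in which an item is worth less as more items are chosen. Many natural examples are not monotone, including cut functions and summarization objectives that penalize redundancy. When the data change over time, one would like to keep a good selection without recomputing it from the whole data set.

We work in the *fully dynamic setting*. Elements are inserted and deleted, and after each update the algorithm must hold at most $k$ active elements of large value. Chen & Peng (2022) asked whether the dynamic theory of monotone functions extends to this problem. The first answers had ratios $0.125-\epsilon$ and $0.171-\epsilon$ (Banihashem et al., 2023; 2025).

The closest earlier work is Banihashem et al. (2026). It turns any offline $\alpha$-approximation into a dynamic $(\frac{\alpha}{1+\alpha}-\epsilon)$-approximation. With the offline ratio $2\sqrt3-3$ of Aggarwal & Du (2026), this is about $0.317$. The formula cannot reach $0.32$ with polynomially many queries, because then $\alpha<0.4705$ (Aggarwal & Lu, 2026). In insertion-only streams, on the other hand, the best ratio with polynomially many queries is exactly $4/9$ (Hajiaghayi, Mittal & Monemizadeh, 2026). A dynamic algorithm has to cope with deletions, but it may also revisit old elements. Its best ratio could therefore lie on either side of $4/9$.

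We show that it equals $4/9$, and that update time nearly linear in $k$ suffices.

| Source | Ratio | Expected queries per update |
|---|---|---|
| Banihashem et al. (2026) | $0.262$ | $O_\epsilon(k^2\log k)$ |
| Banihashem et al. (2026) | $0.277$ (about $0.317$ with newer offline results) | $\mathrm{poly}(k,\epsilon^{-1})$ |
| Theorem 4(a) | $4/9-\epsilon$ | $k\cdot\mathrm{poly}(\epsilon^{-1}\log n)$ |
| Theorem 4(b) | $4/9-\epsilon$ | $O_\epsilon(k\log^2k)$ |
| Theorem 13 | $4/9+\epsilon$ | $2^{o(k)}n^{o(1)}$ is impossible |

The algorithm maintains a small *core* of elements and a short list of *seed* sets. One seed $T$ has a completion $A$ in the core that nearly fits the budget and satisfies $f(T)+f(T\cup A)\gtrsim OPT$. An offline routine then recovers $4/9$ of this sum.

The right seed depends on how the unknown optimum is spread over the levels of the data structure, and there are exponentially many possibilities. Our main new step uses the minimax theorem to prune them, level by level, to polylogarithmically many seeds. We also make the offline routine run with a number of queries linear in the size of the core, at fixed accuracy.

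### 1.1. Related Work

Offline, the ratio $4/9$ is due to Aggarwal & Lu (2026). Our offline routine is a discrete version of their comparison inequality. The map $x\mapsto x/(1+x)$, the ordering by $x(1-x)$, and the use of projected gradient ascent are theirs. We add a separate treatment of large marginals, based on double greedy (Buchbinder et al., 2015). It uses a sparse random start of the kind found in parallel algorithms (Chen, Feldman & Karbasi, 2019).

In streams, Alaluf et al. (2022) proved the ratio $\alpha/(1+\alpha)$ that Banihashem et al. (2026) simulate. The $4/9$ algorithm of Hajiaghayi et al. (2026) also post-processes a small summary. Its memory has a constant exponential in $\mathrm{poly}(1/\epsilon)$, and its query bound is polynomial in the stream length. Theorem 4(b) is a dynamic counterpart of that result, and Theorem 4(a) avoids the exponential constant. The same paper transfers monotone streaming hardness to non-monotone functions by attaching a hidden cut. Our lower bound carries this idea, which rests on the symmetry gap (Vondrák, 2013), to the dynamic model.

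For monotone functions, dynamic algorithms reach $1/2-\epsilon$ (Lattanzi et al., 2020; Monemizadeh, 2020), which is optimal (Chen & Peng, 2022). Our random levels and their uniform invariant are a batched form of those in Banihashem et al. (2024; 2026). We bound the number of levels with the sampling argument of Gärtner & Welzl (2001).

### 1.2. Preliminaries

**Definition 1** (Submodular function). A function $f:2^V\to\mathbb R_{\ge0}$ is submodular if $f(e\mid A)\ge f(e\mid B)$ whenever $A\subseteq B$ and $e\notin B$. Here $f(e\mid A)=f(A+e)-f(A)$.

**Definition 2** (Dynamic maximization). Let $V_t$ be the active set after $t$ updates, and let $OPT_t=\max\{f(S):S\subseteq V_t,\ |S|\le k\}$. An $\alpha$-approximation outputs $S_t\subseteq V_t$ with $|S_t|\le k$ and $\mathbb Ef(S_t)\ge\alpha\, OPT_t$ for every $t$.

**Definition 3** (Query complexity). An algorithm has *worst-case expected* query complexity $Q$ if each fixed update makes at most $Q$ value queries in expectation. It has *amortized* query complexity $Q$ if the first $t$ updates make at most $tQ$ queries in expectation, for every $t$.

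The adversary is oblivious, and queries involve only elements that have already been inserted. We let $n\ge2$ be an upper bound on all $|V_t|$, and we may assume $k\le n$. Write $z^+=\max(z,0)$. We use three standard facts.

**(F1)** Every nonempty $X\subseteq V_t$ satisfies $f(X)\le\lceil |X|/k\rceil OPT_t$, by subadditivity.

**(F2)** If $g$ is non-negative and submodular, and a random set $X$ contains each element with probability at most $p$, then $\mathbb Eg(X)\ge(1-p)g(\emptyset)$ (Buchbinder et al., 2014, Lemma 2.2).

**(F3)** For $|X|>k$, let $\mathrm{Trim}(X)$ order $X$ arbitrarily and keep the $k$ elements with the largest marginals over their predecessors. Submodularity gives $f(\mathrm{Trim}(X))\ge\frac{k}{|X|}f(X)$. For $|X|\le k$, let $\mathrm{Trim}(X)=X$. By (F1),
$$f(\mathrm{Trim}(X))\ge f(X)-2\,OPT_t\,(|X|-k)^+/k .$$

## 2. Dynamic Algorithm

**Setting.** Fix $\epsilon\le1/10$ with $1/\epsilon$ an integer. We aim for ratio $4/9-O(\epsilon)$ and rescale $\epsilon$ at the end.

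The data structure is driven by a deterministic *selector*, which consists of:

- a batch size $s$ and a level bound $L$;
- an initial state $\sigma_0$ and a transition $\mathrm{Next}(\sigma,B)$ on sets $B$ of size $s$;
- a test of whether an element is *suitable* for a state.

Each state lists some *seeds*, which are sets of elements from the batches read so far. We define two selectors below. Each assumes a lower bound on $k$, which we remove at the end of Section 3.

**Parallel Runs.** The pruning selector uses one run, which receives every update. The tree selector uses a run for each $\tau\in\{2^i:i\in\mathbb Z\}$. That run receives the elements with $\epsilon\tau/k\le f(\{e\})\le\tau$, so an update reaches $O(\log(k/\epsilon))$ runs. The output is the best of $\emptyset$ and the solutions of the nonempty runs.

**Structure of Levels.** Each element receives an independent uniform *rank* in $[0,1]$ when it is inserted. Let $W$ be the active set of a run, and put $R_1=W$. For $i=1,\dots,L$, as long as $|R_i|\ge s$, level $i$ consists of

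- the batch $B_i$ of the $s$ elements of $R_i$ with the smallest ranks;
- the state $\sigma_i=\mathrm{Next}(\sigma_{i-1},B_i)$;
- the set $R_{i+1}=\{e\in R_i\setminus B_i: e\text{ is suitable for }\sigma_i\}$.

The elements of $R_i\setminus(B_i\cup R_{i+1})$ are *dropped at level $i$*.

Let $N_0=sL/\epsilon$, and let $m\in\{0,\dots,L\}$ be the least index with $|R_{m+1}|\le N_0$. If there is none, the run *fails* and its solution is $\emptyset$. Otherwise, put
$$U=B_1\cup\dots\cup B_m,\qquad C=U\cup R_{m+1}.$$
The set $C$ is the *core*. It satisfies $|C|\le\kappa k$, where $\kappa=2N_0/k$. Both selectors have $\kappa\ge1$.

**The Pruning Selector.** Let $L=\lceil\log_2(n/\epsilon)\rceil$ and assume $k\ge(L+1)/\epsilon^2$. Put
$$\Delta=\Big\lfloor\frac{\epsilon k}{L+1}\Big\rfloor,\qquad J=L+\lceil k/\Delta\rceil,\qquad s=2(J+1)^2(L+1)(2k+2).$$
Then $J=O(L/\epsilon)$ and $J\Delta\le(1+\epsilon)k$.

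For $0\le q\le2k$, the routine $\mathrm{Extend}(T,B,q)$ is a threshold greedy.

1. Let $d=\max_{e\in B}f(e\mid T)$. If $d\le0$, return $(T,0)$. Otherwise set $T'=T$.
2. For $h=0,\dots,\lceil\log_{1+\epsilon}(2k)\rceil$, pass over $B$ in a fixed order of element names. Add $e$ to $T'$ if $f(e\mid T')\ge d(1+\epsilon)^{-h}$ and fewer than $q$ elements have been added.
3. Return $(T',\theta)$, where $\theta=\max_{e\in B}f(e\mid T')^+$.

The state $\sigma_i$ consists of families $\mathcal F_{i,0},\dots,\mathcal F_{i,J}$ of *records* $(T,w)$, with $T$ a set and $w\in\mathbb R^i_{\ge0}$. The coordinate $w_l$ will bound the marginals of the elements dropped at level $l$. Each $\mathcal F_{0,j}$ holds one record, with $T=\emptyset$.

To compute $\mathcal F_{i,j}$, first form the candidates
$$\mathcal G_{i,j}=\big\{(T',(w,\theta)):\ 0\le p\le j,\ (T,w)\in\mathcal F_{i-1,j-p},\ (T',\theta)=\mathrm{Extend}(T,B_i,p\Delta)\big\}.$$
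Let $\Gamma_{i,j}=(j-i)^+\Delta$. Consider the polytope of probability distributions $\mu$ on $\mathcal G_{i,j}$ that satisfy
$$\mathbb E_{(T,w)\sim\mu}\big[(1+\epsilon)f(T)-\Gamma_{i,j}\,w_l\big]\ge0\qquad(l=1,\dots,i).\tag{1}$$
Lemma 6 shows that it is nonempty. Choose a vertex by a fixed rule, and let $\mathcal F_{i,j}$ be its support. A vertex has at most $i+1\le L+1$ nonzero coordinates.

An element $e$ is suitable for $\sigma_i$ if $f(e\mid T)>w_i$ for some record $(T,w)$ of $\sigma_i$. The seeds are the sets of these records.

**The Tree Selector.** Assume $k\ge\epsilon^{-4}$, and put
$$u=\lfloor\epsilon^4k\rfloor,\quad \rho=u/\epsilon,\quad d^*=\lceil k/\rho\rceil,\quad h^*=\lceil3\epsilon k\rceil,\quad\gamma=\tau/(\epsilon k)^2 .$$
A state is a rooted tree. Each node holds a set $T$ and an integer *height* $h$, and the root starts with $(\emptyset,0)$.

A node *accepts* $e$ if $h<h^*$ and $f(e\mid T)\ge\gamma(h+1)$. An element is suitable if some node accepts it. We use $s=1$. In every node that accepts $e$, the transition $\mathrm{Next}(\sigma,\{e\})$ adds $e$ to $T$ and increases $h$ by one.

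A node of depth less than $d^*$ creates a child when it is itself created, and another after every $u$-th acceptance. The child starts with $(T,(h-\rho)^+)$, where $(T,h)$ are the parent's current values. The seeds are the sets with which the nodes were created.

A node accepts at most $h^*$ elements, so it has at most $1+h^*/u$ children. The number of nodes is therefore at most
$$P=\lceil2+h^*/u\rceil^{d^*}=2^{\mathrm{poly}(1/\epsilon)}.$$
We set $L=Ph^*+1$.

**Construction of Levels.** To *place* an element in a range of levels means to find the first level in that range for whose state it is unsuitable, if there is one.

$\mathrm{ConstructLevel}(i)$ keeps $R_i$, discards the levels from $i$ on, and scans $R_i$ by increasing rank. Suppose levels $i,\dots,\ell-1$ are complete when $e$ is scanned. Place $e$ in these levels.

- If $e$ is first unsuitable at level $z$, add it to $R_{i+1},\dots,R_z$.
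- Otherwise add it to $R_{i+1},\dots,R_\ell$ and, if $\ell\le L$, to $B_\ell$. When $|B_\ell|$ reaches $s$, compute $\sigma_\ell$ and start the next level.

This produces exactly the levels defined above.

**Updates.** To insert $v$, draw its rank and place it. Add it to $R_1,R_2,\dots$ in turn, stopping after the first level for which it is unsuitable. If along the way $v$ becomes one of the $s$ lowest-ranked elements of some $R_i$ with $i\le L$ and $|R_i|\ge s$, stop and call $\mathrm{ConstructLevel}(i)$.

To delete $v$, remove it from all sets $R_i$. If $v\in B_i$, call $\mathrm{ConstructLevel}(i)$.

**Computing the Solution.** Let $K=(1+5\epsilon)k$ and $\delta=\epsilon/\kappa$. After each update, the run considers every seed $T$ of $\sigma_m$ with $|T|\le K$. It applies Algorithm 1, with fresh randomness, to the function $g(X)=f(T\cup X)$ on $C$ and the budget $r=K-|T|$. Let $S_T$ be the result. The solution of the run is the best of the sets $\mathrm{Trim}(T\cup S_T)$.

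---

**Algorithm 1** $\mathrm{Complete}(g,r)$, on a ground set $C$ of size $N$

1. Compute $M$ with $\max g\le M\le3\max g$. Deterministic double greedy does this with $O(N)$ queries (Buchbinder et al., 2015). If $M=0$ or $N=0$, return $\emptyset$. Let $H=M/(\delta^2N)$ and $I=\lceil\delta^{-6}\rceil$.
2. Independently label each element *in* with probability $\delta$, *out* with probability $\delta$, and *open* otherwise. Let $X_0$ be the elements labelled in, and let $Y_0$ be those not labelled out.
3. An open element $e$ is *heavy* if $g(e\mid X_0)>H$ or $g(Y_0-e)-g(Y_0)>H$, and *light* otherwise. Let $C'$ be the set of light elements. Put $\mathcal P=\{x\in[0,1]^{C'}:\sum_ex_e\le r\}$ and $x=0$.
4. Repeat the following *sweep* $I$ times.
   - Put $\beta_e=4x_e(1-x_e)$ for light $e$ and $\beta_e=1$ for heavy $e$. Set $X=X_0$ and $Y=Y_0$.
   - For each open $e$, by nondecreasing $\beta_e$, let $a=g(e\mid X)$ and $b=g(Y-e)-g(Y)$.
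     - If $e$ is light, set $y=x_e/(1+x_e)$ and $v_e=4((1-y)a-yb)$.
     - If $e$ is heavy, set $y=0$ when $a\le0$, and $y=a/(a+b^+)$ otherwise.
     - With probability $y$, add $e$ to $X$. Otherwise remove it from $Y$.
   - Save the set $X=Y$. Replace $x$ by the Euclidean projection of $x+v/(4H\sqrt I)$ onto $\mathcal P$.
5. Return one of the $I$ saved sets, uniformly at random.

---

## 3. Analysis

Our main theorem follows from Theorems 9 and 12, together with the treatment of small $k$ that closes this section.

**Theorem 4.** *For every $\epsilon\in(0,1)$, there are fully dynamic $(4/9-\epsilon)$-approximation algorithms for non-negative submodular maximization under a cardinality constraint $k$ whose worst-case expected query complexities are*

*(a) $k\cdot\mathrm{poly}(\epsilon^{-1}\log n)$, when $n$ is given;*

*(b) $2^{\mathrm{poly}(1/\epsilon)}\,k\log^2(2k)$, with no knowledge of $n$.*

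**Approximation Guarantee.** We begin with the offline routine.

**Lemma 5.** *Let $g$ be non-negative and submodular. Algorithm 1 makes $O(N\delta^{-6}+1)$ queries. For every $A\subseteq C$ with $|A|\le r$, its output $S$ satisfies*
$$\mathbb Eg(S)\ge\tfrac49\big(g(\emptyset)+g(A)\big)-2\delta M,\qquad \mathbb E(|S|-r)^+\le3\delta N+\sqrt r .$$

*Proof.* The query bound is immediate.

*Size.* For any set $X$, let $X^+=\{e\in X:g(e\mid X-e)>0\}$. Submodularity gives
$$\sum_{e\in X}g(e\mid X-e)^+\le g(X)-g(X\setminus X^+)\le M.$$
The label of $e$ is independent of $X_0-e$, so $\sum_{e\in C}\mathbb E\,g(e\mid X_0-e)^+\le M/\delta$. The same argument applies to the submodular function $X\mapsto g(C\setminus X)$ and the set $C\setminus Y_0$. Hence the expected number of heavy elements is at most $2M/(\delta H)=2\delta N$.

Also $\mathbb E|X_0|=\delta N$. Given $x$, a sweep takes the light elements independently, and their number has mean and variance at most $r$. This proves the size bound.

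*One sweep.* Condition on everything before the sweep. Let $Q=(A\cup X)\cap Y$, and let $o_e$ indicate whether $e\in A$. When $e$ is processed, $X\subseteq Q-e\subseteq Y-e$, so $a+b\ge0$.

If $e\in A$, then $Q$ changes only when $e$ is removed, and $g(Q)$ falls by at most $a$. If $e\notin A$, then $Q$ changes only when $e$ is added, and $g(Q)$ falls by at most $b$.

Weight the changes of $g(X)$, $g(Y)$ and $g(Q)$ in this step by $4$, $\beta_e$ and $4$. Their expected weighted sum is at least
$$\Xi=4ya+\beta_e(1-y)b-4o_e(1-y)a-4(1-o_e)yb .$$
For a heavy element there are three cases.

- If $a\le0$, then $b\ge0$ and $\Xi=b-4o_ea\ge0$.
- If $a>0\ge b$, then $\Xi=4a-4(1-o_e)b\ge0$.
- If $a,b>0$, then $\Xi=(2a-b)^2/(a+b)\ge0$.

For a light element,
$$\Xi=\frac{4}{1+x_e}\big[x_ea+x_e(1-x_e)b-o_ea-(1-o_e)x_eb\big]=-v_e(o_e-x_e).$$

Let $Y_0,\dots,Y_p$ be the successive values of $Y$. Let $\beta_1\le\dots\le\beta_p\le1$ be the weights in processing order, and put $\beta_0=0$. Since $g\ge0$,
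$$\sum_{i=1}^p\beta_i\big(g(Y_i)-g(Y_{i-1})\big)=\beta_pg(Y_p)-\sum_{i=1}^p(\beta_i-\beta_{i-1})g(Y_{i-1})\le g(Y_p).$$
At the end of the sweep, $X=Y=Q$ is the saved set $S'$. Summing over the steps gives
$$\mathbb E\big[9g(S')+\langle v,o-x\rangle\big]\ge4g(X_0)+4g\big((A\cup X_0)\cap Y_0\big),\tag{2}$$
where $o=\mathbf 1_{A\cap C'}\in\mathcal P$.

*All sweeps.* For a light element, submodularity gives $a,b\le H$. Since $a+b\ge0$, we get $|a|,|b|\le H$, and so $\|v\|^2\le16H^2N$.

Put $\eta=1/(4H\sqrt I)$. Projection does not increase the distance to $o$, so the next point $x'$ satisfies
$$\|x'-o\|^2\le\|x-o\|^2-2\eta\langle v,o-x\rangle+\eta^2\|v\|^2.$$
The average of $\langle v,o-x\rangle$ over the sweeps is therefore at most
$$\frac{N}{2\eta I}+8\eta H^2N=\frac{4HN}{\sqrt I}\le4\delta M.$$

By (F2), $\mathbb Eg(X_0)\ge(1-\delta)g(\emptyset)$. The set $(A\cup X_0)\cap Y_0$ arises from $A$ by deleting $A\setminus Y_0$ and, independently, adding $X_0\setminus A$. Apply (F2) to the additions, and then to the deletions with the function $X\mapsto g(A\setminus X)$. The expected value of this set is thus at least $(1-\delta)^2g(A)$.

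Averaging (2) now gives $9\,\mathbb Eg(S)\ge4g(\emptyset)+4g(A)-16\delta M$. ∎

The next lemma says that pruning keeps a good record for every way of spreading the optimum over the levels.

**Lemma 6.** *In the pruning selector, system (1) is always feasible, and every record of $\mathcal F_{i,j}$ has $|T|\le j\Delta$. For every $z\in\mathbb R^i_{\ge0}$ with $\|z\|_1\le\Gamma_{i,j}$, some $(T,w)\in\mathcal F_{i,j}$ satisfies*
$$\langle z,w\rangle\le(1+\epsilon)f(T).\tag{3}$$

*Proof.* We first show that $(T',\theta)=\mathrm{Extend}(T,B,q)$ satisfies
$$q\theta\le(1+\epsilon)\big(f(T')-f(T)\big).\tag{4}$$
This is clear if $q=0$ or $d\le0$. Suppose $q$ elements are added, the last at threshold $\lambda$. Then the gain is at least $q\lambda$. Also $\theta\le(1+\epsilon)\lambda$, by the preceding pass or, if there was none, by the definition of $d$. If fewer than $q$ elements are added, then the first pass gains at least $d$ and the last pass ensures $\theta\le d/(2k)$. This proves (4).

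The size bound follows from the definition of $\mathcal G_{i,j}$. We prove the rest by induction on $i$. If $i=0$ or $\Gamma_{i,j}=0$, it follows from $f\ge0$.

Otherwise write $z=(z',z_i)$ and let $p=\lceil z_i/\Delta\rceil\le j-i$. Then
$$\|z'\|_1\le(j-i-p+1)\Delta=\Gamma_{i-1,j-p}.$$
By induction, some record of $\mathcal F_{i-1,j-p}$ satisfies (3) for $z'$. By (4), its extension with budget $p\Delta\ge z_i$ satisfies (3) for $z$. So every admissible $z$ is served by a member of $\mathcal G_{i,j}$.

Now consider a zero-sum game. One player picks $l\in\{1,\dots,i\}$. The other picks $(T,w)\in\mathcal G_{i,j}$ and receives $(1+\epsilon)f(T)-\Gamma_{i,j}w_l$. A mixed strategy of the first player, multiplied by $\Gamma_{i,j}$, is an admissible $z$. It therefore has a response with non-negative payoff. By the minimax theorem, (1) is feasible.

Finally, let $\mu$ satisfy (1). For every admissible $z$,
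$$\mathbb E_\mu\langle z,w\rangle\le\Gamma_{i,j}\max_l\mathbb E_\mu w_l\le(1+\epsilon)\,\mathbb E_\mu f(T).$$
So some record in the support of $\mu$ satisfies (3). ∎

Fix a time $t$ and write $OPT=OPT_t$, which we may assume is positive. For the tree selector, consider the run with $OPT\le\tau<2\,OPT$. Let $O$ be a fixed optimal solution within the active set $W$ of the run. Every active element outside $W$ has singleton value below $\epsilon\tau/k$. Thus, for both selectors,
$$f(O)\ge(1-2\epsilon)OPT.$$

**Lemma 7.** *If the run does not fail, there are a seed $T$ of $\sigma_m$ and a set $A$ such that*
$$O\cap C\subseteq A\subseteq(O\cap C)\cup U,\qquad |T|+|A|\le K,$$
$$f(T)+f(T\cup A)\ge f(O\cup T\cup A)-8\epsilon\,OPT .$$

*Proof.* Let $D=O\setminus C$. Each element of $D$ is dropped at one of the levels $1,\dots,m$. By submodularity, the last inequality of the lemma follows from
$$\sum_{e\in D}f(e\mid T\cup A)\le f(T)+8\epsilon\,OPT.\tag{5}$$

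*Pruning selector.* Let $z_l$ count the elements of $D$ dropped at level $l$, and put $j=m+\lceil|D|/\Delta\rceil\le J$. Take the record $(T,w)\in\mathcal F_{m,j}$ that Lemma 6 gives for $z$, and let $A=O\cap C$. Then
$$|T|+|A|\le(L+1)\Delta+|O|\le(1+\epsilon)k.$$

For each $l\le m$, this record descends from a record of $\sigma_l$ whose set lies in $T$ and whose last coordinate is $w_l$. So an element dropped at level $l$ has $f(e\mid T\cup A)\le w_l$. The sum in (5) is at most $\langle z,w\rangle\le(1+\epsilon)f(T)$. Since $f(T)\le2\,OPT$ by (F1), (5) holds.

*Tree selector.* Give each node the potential
$$\Psi=f(T)-\gamma h(h+1)/2.$$
The root starts with $\Psi\ge0$, and an acceptance does not decrease $\Psi$. A child created from a parent of height $h$ has potential exceeding the parent's by at least $\gamma\rho(h-\rho)^+$. In particular, $\Psi\ge0$ always.

Every node has $|T|\le h+\rho\cdot\mathrm{depth}\le2k$, so $f(T)\le2\tau$. With $\Psi\ge0$ this gives $h\le2\epsilon k$. Hence the cap $h^*$ is never reached in this run.

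Sort $D$ by drop level. Cut it into $d=\lceil|D|/\rho\rceil\le d^*$ consecutive groups $D_1,\dots,D_d$ of size at most $\rho$. Let $t_l$ be the last drop level in $D_l$, and put $t_0=0$.

We define a path $p_0,\dots,p_d$ from the root. Let $(\hat T_l,\hat h_l)$ be the values of $p_{l-1}$ in $\sigma_{t_l}$, and let $p_l$ be its youngest child in that state. Let $(T_l,h_l)$ be the values of $p_{l-1}$ when it created $p_l$. Then
$$|\hat T_l\setminus T_l|=\hat h_l-h_l<u,\qquad T_1\subseteq\dots\subseteq T_d .$$

Take the seed $T=T_d$, with $T_0=\emptyset$, and let $A=(O\cap C)\cup\bigcup_l(\hat T_l\setminus T_l)$. We have $d\rho\le|D|+\rho\le2k$ and $du\le2\epsilon k$. Therefore
$$|T|+|A|\le2\epsilon k+|D|+\rho+|O\cap C|+2\epsilon k\le K.$$

An element $e\in D_l$ is dropped at a level between $t_{l-1}$ and $t_l$. The node $p_{l-1}$ exists at that level and does not accept $e$. Since $\hat T_l\subseteq T\cup A$,
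$$f(e\mid T\cup A)<\gamma(\hat h_l+1)\le\gamma(h_l+u).$$
The potential along the path gives $f(T)\ge\sum_l\gamma\rho(h_l-\rho)$. Hence the sum in (5) is at most
$$\sum_l\gamma\rho(h_l+u)\le f(T)+d\gamma\rho(\rho+u)\le f(T)+4k\gamma\rho\le f(T)+4\epsilon\tau .$$
The last step uses $\rho\le\epsilon^3k$. Since $\tau<2\,OPT$, (5) holds. ∎

The next three proofs use the uniform invariant, Lemma 11. Its proof depends only on the definition of the levels.

**Lemma 8.** *A run fails with probability at most $\epsilon$.*

*Proof.* With the tree selector, every level after the first causes an acceptance. If $R_{L+1}$ were nonempty, one further level would bring the total to at least $L>Ph^*$ acceptances. This is impossible, so the run never fails.

For the pruning selector, condition on $B_1,\dots,B_{i-1}$ and suppose $|R_i|>s$. The transition makes at most $(J+1)^2(L+1)$ distinct calls to Extend. Call an element *decisive* for a call if the call adds it, or if it is the first maximizer in the definition of $d$ or of $\theta$. Each call has at most $2k+2$ decisive elements. So on any input set, at most $s/2$ elements are decisive for some call.

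Draw a uniform $(s+1)$-subset $B'$ of $R_i$ and a uniform $e\in B'$. By Lemma 11, the pair $(B'-e,e)$ is distributed as $B_i$ together with a uniform element of $R_i\setminus B_i$.

With probability at least $1/2$, the element $e$ is decisive for no call on $B'$. In that case each call returns the same $(T',\theta)$ on $B'-e$ as on $B'$, and $f(e\mid T')\le\theta$. So $e$ is dropped.

Treating undefined sets as empty, we obtain $\mathbb E|R_{i+1}|\le\frac12\mathbb E|R_i|$. Thus $\Pr[R_{L+1}\ne\emptyset]\le n2^{-L}\le\epsilon$. ∎

**Theorem 9.** *With either selector, $\mathbb Ef(S_t)\ge(4/9-36\epsilon)OPT_t$.*

*Proof.* Condition on the levels, suppose the run does not fail, and take $T$ and $A$ from Lemma 7.

In the call for $T$, (F1) gives $M\le6\kappa\,OPT$, so $2\delta M\le12\epsilon\,OPT$. Since $k\ge2/\epsilon^2$, Lemma 5 gives
$$\mathbb E(|T\cup S_T|-k)^+\le5\epsilon k+3\epsilon k+\sqrt{2k}\le9\epsilon k.$$
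By (F3), trimming loses at most $18\epsilon\,OPT$ in expectation. By Lemmas 5 and 7, the conditional expected value of the solution is at least
$$\tfrac49\big(f(O\cup T\cup A)-8\epsilon\,OPT\big)-30\epsilon\,OPT.\tag{6}$$

Now let the levels be random. Put $X=(T\cup A)\setminus O\subseteq U$, and put $X=\emptyset$ on failure. Every level $i\le m$ has $|R_i|>N_0$. By Lemma 11, a fixed element lies in $X$ with probability at most $Ls/N_0=\epsilon$. So (F2) gives
$$\mathbb Ef(O\cup X)\ge(1-\epsilon)f(O)\ge(1-3\epsilon)OPT.$$
By Lemma 8, failure contributes at most $\epsilon\,OPT$ to this expectation. Averaging (6) gives the ratio $\frac49(1-12\epsilon)-30\epsilon\ge\frac49-36\epsilon$. ∎

**Query Complexity.** Suppose that placing an element costs at most $c_1$ queries, a transition costs at most $c_2$, and a state has at most $c_3$ seeds.

**Lemma 10.** *A fixed update costs a run $O\big(sLc_1+Lc_2+c_3\kappa k(\kappa/\epsilon)^6\big)$ queries in expectation.*

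*Proof.* Let $v$ be the updated element. Consider the levels of the active set that contains $v$, namely the set after an insertion or before a deletion.

By induction on the levels, removing $v$ changes no batch or state before the first batch that contains $v$. Hence $\mathrm{ConstructLevel}(i)$ is called only if $v\in B_i$, which holds for at most one $i$. The call costs at most $|R_i|c_1+Lc_2$ queries. By Lemma 11,
$$\mathbb E\big[|R_i|\,\mathbf 1\{v\in B_i\}\big]\le s.$$
Sum over $i\le L$ and add the cost of placing $v$. This gives the first two terms. The last term covers the calls to Complete and Trim. ∎

**Uniform Invariant.** It remains to justify the distribution of the batches.

**Lemma 11.** *Fix a time, and condition on $B_1,\dots,B_{i-1}$, which determine $R_i$. If level $i$ exists, then $B_i$ is a uniform $s$-subset of $R_i$.*

*Proof.* The adversary is oblivious, so the ranks of the active elements are independent and uniform. The selector is deterministic, so the given batches determine $R_1,\dots,R_i$.

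The conditioning event says that, for each $j<i$, all of $B_j$ precedes all of $R_j\setminus B_j$ in rank. Since $R_i\subseteq R_j\setminus B_j$, this event is invariant under permuting the ranks within $R_i$. The order of $R_i$ is therefore still uniform. ∎

**Theorem 12.** *The worst-case expected query complexity is $k\cdot\mathrm{poly}(\epsilon^{-1}\log n)$ with the pruning selector, and $2^{\mathrm{poly}(1/\epsilon)}k\log^2(2k)$ with the tree selector.*

*Proof.* For the pruning selector,
$$c_3\le(J+1)(L+1),\qquad c_1=O(Lc_3),\qquad c_2=O\big(Jc_3\,s\,\epsilon^{-1}\log(2k)\big).$$
Each of $L$, $J$, $s/k$ and $\kappa$ is $\mathrm{poly}(\epsilon^{-1}\log n)$, so Lemma 10 gives the claim.

For the tree selector, $c_2,c_3,\kappa=O(P)$ and $L=O(Pk)$. The levels split into at most $P$ intervals on which the set of nodes is constant. Within an interval, sets and heights only grow, so an unsuitable element stays unsuitable.

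To place an element, test the last level of each interval in order, and then binary search within one interval. This gives $c_1=O(P(P+\log L))$. Apply Lemma 10 to each of the $O(\log(k/\epsilon))$ affected runs. ∎

**Small $k$.** We now remove the lower bounds on $k$.

*Proof of Theorem 4.* For (b), suppose $k<\epsilon^{-4}$. Theorem 4 of Banihashem et al. (2026) gives ratio $\frac{\alpha}{1+\alpha}-\epsilon$. Its worst-case expected query complexity is at most $\mathrm{poly}(k/\epsilon)$ times the cost of an offline $\alpha$-approximation on $O(k/\epsilon)$ elements. With exhaustive search, this is ratio $1/2-\epsilon$ at cost $2^{\mathrm{poly}(1/\epsilon)}$.

For (a), suppose $k<(L+1)/\epsilon^2$. Replace each element by $q$ copies and use the budget $qk$. Some $q=O(\epsilon^{-2}\log(n/\epsilon))$ makes the pruning selector's assumption hold for $qk$ and $qn$. Let
$$\Lambda=\big\lceil q^2\epsilon^{-2}\big(qk\ln(qn+1)+\ln(q/\epsilon)\big)\big\rceil.$$
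For $j\le\Lambda$ and $e\in V$, draw $\xi_{j,e}\in[q]$ independently and uniformly, once and for all. Define
$$f'(S)=\frac1\Lambda\sum_{j=1}^\Lambda f\big(\{e:(e,\xi_{j,e})\in S\}\big),\qquad S\subseteq V\times[q].$$
This function is non-negative and submodular, and $f'(X\times[q])=f(X)$. Running our algorithm on $f'$ gives a set $S$ with $\mathbb Ef'(S)\ge(4/9-36\epsilon)OPT$. Each original update costs $\mathrm{poly}(\epsilon^{-1}\log n)$ queries to $f$ in expectation.

Let $x_S(e)$ be the fraction of the copies of $e$ that lie in $S$. Let $F$ be the multilinear extension of $f$. For a fixed feasible $S$, the terms of $f'(S)$ are independent, have mean $F(x_S)$, and lie in $[0,q\,OPT]$.

There are at most $(qn+1)^{qk}$ feasible sets. By Hoeffding's inequality and a union bound, all of them satisfy $f'(S)\le F(x_S)+\epsilon\,OPT$, except with probability $\epsilon/q$. So the output satisfies $\mathbb EF(x_S)\ge\mathbb Ef'(S)-2\epsilon\,OPT$.

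Finally, apply randomized pipage rounding to $x_S$. While two coordinates are fractional, move along $\pm(\mathbf 1_e-\mathbf 1_{e'})$, with mean zero, until one is integral. Round the last fractional coordinate independently. By submodularity, $F$ is convex in these directions, and it is linear in each coordinate. The result has at most $k$ elements and expected value at least $F(x_S)$. No queries are needed.

Together with Theorems 9 and 12, rescaling $\epsilon$ proves the theorem. ∎

## 4. Lower Bound

**Theorem 13.** *For every $\epsilon>0$ there is $c>0$ with the following property. For arbitrarily large $n$ and some $k=\Theta_\epsilon(\log n)$, every dynamic $(4/9+\epsilon)$-approximation has amortized query complexity at least $n^c$ on sequences of at most $n$ updates. In particular, no bound of the form $2^{o(k)}n^{o(1)}$ is possible.*

We use Theorem 1.1 of Chen & Peng (2022). It states that for every $\eta>0$ there are $C_\eta,a_\eta>0$ such that the following holds for $k_0\ge C_\eta$. Suppose an algorithm for monotone submodular functions and budget $k_0$ is, with probability at least $2/3$, $(1/2+\eta)$-approximate at all times of any sequence of $n_0$ updates. Then it needs $n_0^{a_\eta}/k_0^3$ amortized queries.

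*Proof.* Assume $\epsilon\le1/2$. For large $n_0$, put
$$n=2n_0,\quad\delta=\epsilon/13,\quad p=\lceil2\delta^{-2}\ln n\rceil,\quad k_0=\lceil p/\delta\rceil,\quad k=k_0+p.$$
Let $\mathcal A$ be a $(4/9+\epsilon)$-approximation with amortized query complexity $Q$. We may assume $1\le Q\le n$. We build an algorithm for an arbitrary non-negative monotone submodular $\varphi$ with budget $k_0$.

*The hidden cut.* Let $G$ consist of $2p$ new elements, let $A\subseteq G$ have size $p$, and let $\beta>0$. For $X\subseteq G$, put
$$x=\frac{|X|}{2p},\qquad y=\frac{|X\cap A|-|X\setminus A|}{2p},\qquad\pi=x^2-\psi(y),$$
where $\psi(y)=((|y|-\delta)^+)^2$. For a set $S$ of original elements, define
$$f_A(S\cup X)=(1-\pi)\varphi(S)+2\beta(x-\pi).$$
Define $\bar f$ in the same way with $\psi=0$. It does not depend on $A$.

Both functions are non-negative, since $0\le\pi\le x^2\le x\le1$. To check submodularity, view $\pi$ as a function of $x+y$ and $x-y$, the fractions of $A$ and of $G\setminus A$ that lie in $X$. Its partial derivatives are $x\mp\psi'(y)/2$. They are non-negative and nondecreasing in both fractions, because $\psi'/2$ is $1$-Lipschitz and $|\psi'(y)/2|\le|y|\le x$.

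The marginal of $e\in G\setminus X$ is
$$\beta/p-\big(\varphi(S)+2\beta\big)\big(\pi(X+e)-\pi(X)\big).$$
The marginal of an original element is $(1-\pi)\varphi(e\mid S)$. Since $\varphi$ is monotone and submodular, both are nonincreasing in $S$ and in $X$. So $f_A$ and $\bar f$ are submodular.

*The reduction.* For each $\beta\in\{(1+\delta)^i:i\in\mathbb Z\}$, run $\mathcal A$ on $\bar f$ with budget $k$. The run receives the elements with $\delta\beta/k_0\le\varphi(\{e\})\le2\beta$. When its first element arrives, it is started by inserting $G$. Each run sees at most $n_0+2p\le n$ updates.

Fix a time at which the monotone optimum $\Omega$ is positive. Consider the run with $\Omega/2\le\beta\le(1+\delta)\Omega/2$. It contains at most $k_0$ original elements whose joint $\varphi$-value is at least $\Omega-\delta\beta\ge(2-3\delta)\beta$. At $X=A$ we have $x=1/2$ and $\pi\le\delta$. Hence the optimum of $f_A$ in this run is at least
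$$(1-\delta)(2-3\delta)\beta+(1-2\delta)\beta\ge(3-7\delta)\beta.$$
Every feasible set has $\varphi(S)\le2\Omega\le4\beta$ and $f_A$-value at most $6\beta$.

Choose $A$ uniformly at random. For a fixed $X$, Hoeffding's inequality for sampling without replacement gives $\Pr[|y|>\delta]\le2e^{-2\delta^2p}\le2n^{-4}$. The execution on $\bar f$ is independent of $A$ and makes at most $n^2$ queries in expectation.

So for large $n$, with probability at least $1-\delta$, all its queries and its current output have $|y|\le\delta$. In that event, the execution on $f_A$ with the same random bits has the same output and the same value. The output $S\cup X$ on $\bar f$ therefore satisfies
$$\mathbb E\bar f(S\cup X)\ge(\tfrac49+\epsilon)(3-7\delta)\beta-6\delta\beta\ge(\tfrac43+2\epsilon)\beta .$$
On the other hand,
$$\bar f(S\cup X)\le(\varphi(S)-\beta)^++\beta(1+2x-3x^2)\le(\varphi(S)-\beta)^++\tfrac43\beta .$$
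Thus $\mathbb E(\varphi(S)-\beta)^+\ge2\epsilon\beta$. Since $\varphi(S)\le4\beta$, we have $\varphi(S)\ge(1+\epsilon)\beta$ with probability at least $\epsilon/3$. Trimming such an $S$ to $k_0$ elements, as in (F3), leaves value at least
$$(1-\delta)(1+\epsilon)\Omega/2\ge(1/2+\epsilon/4)\Omega.$$

Use $\lceil3\epsilon^{-1}\ln(10n)\rceil$ independent copies of each run, and output the best trimmed set. With probability at least $9/10$, the output is $(1/2+\epsilon/4)$-approximate at all times.

An update reaches $O_\epsilon(\log k)$ values of $\beta$, and starting a run takes $2p$ insertions. Each query to $\bar f$ needs one query to $\varphi$. So the expected total cost is at most $n_0Q\,\mathrm{polylog}(n)$. Aborting at ten times this bound leaves success probability at least $4/5$.

The theorem of Chen and Peng, with $\eta=\epsilon/4$, now gives $Q\ge n_0^{a_\eta}/\mathrm{polylog}(n)$. Take $c=a_\eta/2$. ∎

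Two questions remain open here. One is whether a single algorithm can reach $4/9-\epsilon$ with a bound that is both polynomial in $k/\epsilon$ and independent of $n$. The other is whether this ratio is possible with update time sublinear in $k$.

## Impact Statement

These results concern the query complexity of an abstract optimization problem. We do not foresee societal consequences specific to them.

## References

- Aggarwal, V. and Du, D. A $(2\sqrt3-3)$-approximation for online and offline non-monotone DR-submodular maximization. arXiv:2610.21072, 2026.
- Aggarwal, V. and Lu, Y. Geometry-dependent online and offline approximation for non-monotone DR-submodular maximization. arXiv:2610.00545, 2026.
- Alaluf, N., Ene, A., Feldman, M., Nguyen, H. L., and Suh, A. An optimal streaming algorithm for submodular maximization with a cardinality constraint. *Math. Oper. Res.*, 2022.
- Banihashem, K., Biabani, L., Goudarzi, S., Hajiaghayi, M., Jabbarzade, P., and Monemizadeh, M. Dynamic non-monotone submodular maximization. *NeurIPS*, 2023.
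- Banihashem, K., Biabani, L., Goudarzi, S., Hajiaghayi, M., Jabbarzade, P., and Monemizadeh, M. Dynamic algorithms for matroid submodular maximization. *SODA*, 2024.
- Banihashem, K., et al. *NeurIPS*, 2025, as cited in Banihashem et al. (2026).
- Banihashem, K., Goudarzi, S., Hajiaghayi, M., Jabbarzade, P., and Monemizadeh, M. Improved dynamic algorithm for non-monotone submodular maximization under cardinality constraint. *ICML*, 2026.
- Buchbinder, N., Feldman, M., Naor, J., and Schwartz, R. Submodular maximization with cardinality constraints. *SODA*, 2014.
- Buchbinder, N., Feldman, M., Naor, J., and Schwartz, R. A tight linear time (1/2)-approximation for unconstrained submodular maximization. *SIAM J. Comput.*, 2015.
- Chen, L., Feldman, M., and Karbasi, A. Unconstrained submodular maximization with constant adaptive complexity. *STOC*, 2019.
- Chen, X. and Peng, B. On the complexity of dynamic submodular maximization. *STOC*, 2022. arXiv:2111.03198.
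- Gärtner, B. and Welzl, E. A simple sampling lemma: analysis and applications in geometric optimization. *Discrete Comput. Geom.*, 2001.
- Hajiaghayi, M., Mittal, D., and Monemizadeh, M. Optimal streaming submodular maximization over matroids and knapsacks. arXiv:2612.11684, 2026.
- Lattanzi, S., Mitrović, S., Norouzi-Fard, A., Tarnawski, J., and Zadimoghaddam, M. Fully dynamic algorithm for constrained submodular optimization. *NeurIPS*, 2020.
- Monemizadeh, M. Dynamic submodular maximization. *NeurIPS*, 2020.
- Vondrák, J. Symmetry and approximability of submodular maximization problems. *SIAM J. Comput.*, 2013.
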